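# On the Convergence of Two Hybrid Conjugate Gradient Methods: Semismooth versus Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babaie-Kafaki and Mahdavi-Amiri combined the nonnegative Hestenes–Stiefel parameter convexly with the Dai–Yuan parameter, taking the weight from a hybrid secant equation. Their convergence theorem for general functions assumes that the weight is bounded by a multiple of the norm of the step. We remove this hypothesis for functions with a bounded level set and a Lipschitz, semismooth gradient, and in particular for all $C^2$ functions with a bounded level set. The lower limit of the gradient norms is zero under the strong Wolfe conditions with descent directions, and under the Wolfe conditions with sufficient descent. Lipschitz continuity of the gradient alone is not enough: for every pair of Wolfe constants, we construct a run in two variables that satisfies all the other hypotheses of the original theorem and does not converge. We also strengthen the original results for convex functions.

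**Keywords:** unconstrained optimization, conjugate gradient method, secant equation, semismoothness, global convergence.

**AMS Subject Classification:** 49M37; 65K05; 90C53.

## 1 Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a standard tool for large problems. To minimize a continuously differentiable function $f:\mathbb R^n\to\mathbb R$, they generate

$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\qquad d_0=-g_0,\quad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.1}$$

where $g_k=\nabla f(x_k)$. We write $f_k=f(x_k)$ and $y_k=g_{k+1}-g_k$, and use the Euclidean norm. We assume $g_k\ne0$ for all $k$, since otherwise the method stops.

For $0<\delta<\sigma<1$, the Wolfe conditions on the steplength $\alpha_k>0$ are

$$f_{k+1}-f_k\le\delta g_k^Ts_k, \tag{1.2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.3}$$

The strong Wolfe conditions replace (1.3) by

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{1.4}$$

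The direction $d_k$ is a descent direction if $g_k^Td_k<0$. It satisfies the sufficient descent condition with constant $c>0$ if

$$g_k^Td_k\le-c\|g_k\|^2. \tag{1.5}$$

The Hestenes–Stiefel (HS) and Dai–Yuan (DY) parameters [13] are

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

Their convergence theories rest on different mechanisms. Powell [17] showed that the HS method can cycle, and suggested discarding negative parameters. Gilbert and Nocedal [12] proved convergence, under sufficient descent, for nonnegative parameters with Property (∗), which requires $\beta_k$ to be small after *every* short step. Dai et al. [7] dispensed with sufficient descent for methods of Polak–Ribière type under the strong Wolfe conditions. On the other side, Dai and Yuan [8, 9] proved convergence when $\beta_k/\beta_k^{DY}$ lies in $[-(1-\sigma)/(1+\sigma),1]$ at *every* step.

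A convex combination of the two parameters need not fit either theory. It can equal $\beta_k^{DY}$ after a short step and exceed $\beta_k^{DY}$ after a long one. Existing analyses of related methods use Powell's restart criterion [10], a specially designed combination [16], or safeguards on the direction [14].

Andrei [1] derived the weight $\theta_k$ of $\beta_k^{DY}$ from a modified secant equation; see also [2]. Babaie-Kafaki and Mahdavi-Amiri [3] extended these methods by means of a hybrid secant equation, and introduced a nonnegative version. Their main theorem [3, Theorem 8] concerns this version. It assumes a bounded level set, a Lipschitz gradient, the Wolfe conditions, sufficient descent, and

$$\theta_k\le\varpi\|s_k\|\quad\text{for some constant }\varpi, \tag{1.6}$$

and it concludes that

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.7}$$

Hypothesis (1.6) restores Property (∗). It is a condition on the computed weights, and [3] supports it only by a heuristic argument. To our knowledge, it has not been determined whether the method converges without it.

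We show that the answer depends on the second-order regularity of $f$. Assume a bounded level set and a Lipschitz gradient.

* If the gradient is semismooth, for instance if $f$ is $C^2$ or semialgebraic, then (1.6) can be deleted. Under the strong Wolfe conditions, sufficient descent can also be weakened to descent (Theorem 3).
* Without further regularity, (1.6) cannot be deleted, even under both the strong Wolfe conditions and sufficient descent (Theorem 4).

From [12] we take the observation that slowly turning directions are incompatible with a bounded level set. The new step is to pass to a limit curve of the iterates. This allows Property (∗) to fail, provided that the failures contribute too little to the turning of the curve.

Section 2 recalls the methods and rewrites their hybridization parameter. Section 3 contains the convergence results, first for convex and then for general functions. Section 4 gives the counterexample, and Section 5 concludes.

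## 2 The Two Hybrid CG Methods

The methods of [3] use

$$\beta_k^C=(1-\theta_k)\beta_k^{HS}+\theta_k\beta_k^{DY},\qquad \beta_k^{C+}=(1-\theta_k)\max\{\beta_k^{HS},0\}+\theta_k\beta_k^{DY}. \tag{2.1}$$

The underlying secant equation is $B_{k+1}s_k=y_k+\eta_ku_k/(s_k^Tu_k)$, where

$$\eta_k=2(f_k-f_{k+1})+s_k^T(g_k+g_{k+1}),\qquad u_k=(1-\lambda_k)y_k+\lambda_ks_k, \tag{2.2}$$

and $\lambda_k\in[0,1]$. It leads to

$$\hat\theta_k=\frac{\eta_k\left(\frac{g_{k+1}^Tu_k}{s_k^Tu_k}-\frac{g_{k+1}^Ty_k}{s_k^Ty_k}\right)-g_{k+1}^Ts_k}{g_{k+1}^Tg_k\left(1+\frac{\eta_k}{s_k^Ty_k}\right)},\qquad \theta_k=\min\{1,\max\{0,\hat\theta_k\}\}. \tag{2.3}$$

Descent and (1.3) give $s_k^Ty_k>0$, and hence $s_k^Tu_k>0$. When the denominator of $\hat\theta_k$ vanishes, we allow any $\theta_k\in[0,1]$. All our results hold for every choice of $\lambda_k\in[0,1]$. This includes the adaptive choice in [3], the choice $\lambda_k=1$ in [1], and the choice $\lambda_k=0$ in [2].

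The behavior of $\theta_k$ is governed by the ratio

$$\mu_k=1+\frac{\eta_k}{s_k^Ty_k}=\frac{2(f_k-f_{k+1}+g_{k+1}^Ts_k)}{s_k^Ty_k}. \tag{2.4}$$

**Lemma 1.** *Let $s_k^Ty_k>0$, let $P_k$ be the orthogonal projection onto $s_k^\perp$, and put $w_k=\lambda_k\|s_k\|^2/(s_k^Tu_k)\in[0,1]$. Whenever $\hat\theta_k$ is defined,*

$$\hat\theta_k=\frac{(1-\mu_k)w_k\,g_{k+1}^TP_ky_k-g_{k+1}^Ts_k}{\mu_k\,g_{k+1}^Tg_k}. \tag{2.5}$$

*In all cases,*

$$\theta_k|\mu_k|\,|g_{k+1}^Tg_k|\le\|g_{k+1}\|\big((1+|\mu_k|)\|y_k\|+\|s_k\|\big). \tag{2.6}$$

*Proof.* By (2.2),

$$\frac{u_k}{s_k^Tu_k}-\frac{y_k}{s_k^Ty_k}=w_k\left(\frac{s_k}{\|s_k\|^2}-\frac{y_k}{s_k^Ty_k}\right)=-w_k\frac{P_ky_k}{s_k^Ty_k}.$$

Since $\eta_k=(\mu_k-1)s_k^Ty_k$, this gives (2.5). Then (2.6) follows from $\theta_k\le|\hat\theta_k|$. If $\hat\theta_k$ is undefined, the left side of (2.6) is zero. □

Smoothness does not yield (1.6) step by step. Let $f(a,b)=b-a^3$ near the origin, and choose $m>-3$ with $(3+m)/(12+m)\in(\delta,\sigma)$. For $h>0$, move from $(-2h,0)$ along $(1,-mh^2)$ until the first coordinate is $th$. For $t$ slightly below $1$, this is a strong Wolfe step with

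$$g_{k+1}^Ts_k<0,\qquad g_{k+1}^Tg_k>0,\qquad \mu_k=\frac{4(1-t)}{3(2-t)}.$$

With $\lambda_k=0$, formula (2.5) gives $\hat\theta_k\to+\infty$ as $t\uparrow1$. Thus $\theta_k=1$ can occur after arbitrarily short steps, even for a polynomial.

## 3 Convergence Analysis

We begin with the assumptions of [3].

**Assumptions 1.**

1. The level set $\mathcal L=\{x: f(x)\le f(x_0)\}$ is bounded.
2. On an open neighborhood $\mathcal N$ of $\mathcal L$, the gradient is Lipschitz continuous with constant $L$.

For $x\in\mathcal N$, let $\partial^2f(x)$ be Clarke's generalized Jacobian of $\nabla f$. This is the convex hull of all limits of Hessians at points tending to $x$. We use the following facts [6, Section 2.6].

* The set $\partial^2f(x)$ is nonempty, convex and compact, and its elements have norm at most $L$.
* The map $x\mapsto\partial^2f(x)$ is upper semicontinuous.
* If $[a,b]\subset\mathcal N$, then $\nabla f(b)-\nabla f(a)=V(b-a)$ for some $V$ in the convex hull of $\bigcup_{x\in[a,b]}\partial^2f(x)$.

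**Definition 1.** For a unit vector $e$, let $I(x,e)=\{e^TVe:V\in\partial^2f(x)\}$. The pair $(x,e)$ is *ambiguous* if the interval $I(x,e)$ contains both a positive and a negative number.

If $f$ is $C^2$, then $I(x,e)$ is a single point, so no pair is ambiguous, even where the Hessian is indefinite. We need much less.

**Assumption 2.** For every $C^1$ curve $Y:[0,T]\to\mathbb R^n$ with $\|Y'\|\equiv1$, the set of $t$ for which $Y(t)\in\mathcal L$ and $(Y(t),Y'(t))$ is ambiguous has measure zero.

Asking for regularity only almost everywhere along curves is in the spirit of the path differentiability of Bolte and Pauwels [5].

If $\nabla f$ is semismooth at $x$, then [18]

$$\sup_{V\in\partial^2f(x+h)}\|\nabla f(x+h)-\nabla f(x)-Vh\|=o(\|h\|)\qquad(h\to0). \tag{3.1}$$

This is the only consequence of semismoothness that we use. All $C^1$ and piecewise $C^1$ maps are semismooth [11, Section 7.4], as are all locally Lipschitz semialgebraic maps [4].

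**Lemma 2.** *Under Assumptions 1, Assumption 2 holds if $f$ is convex, or if $\nabla f$ is semismooth at every point of $\mathcal L$.*

*Proof.* For convex $f$, all elements of $\partial^2f(x)$ are positive semidefinite, so no pair is ambiguous.

In the semismooth case, let $S=\{t:Y(t)\in\mathcal L\}$, which is compact. For $t\in S$, let $\ell(t)$ be the length of $I(Y(t),Y'(t))$. Fix $t_0\in S$, and let $t\to t_0$ in $S$ with $t\ne t_0$. Then

$$Y(t)-Y(t_0)=(t-t_0)(Y'(t)+o(1)).$$

Applying (3.1) at $Y(t_0)$ to two matrices $V,W\in\partial^2f(Y(t))$ and subtracting gives $\|(V-W)Y'(t)\|\to0$, uniformly in $V$ and $W$. Hence $\ell(t)\to0$. For each $\epsilon>0$, the set $\{t\in S:\ell(t)\ge\epsilon\}$ therefore has no accumulation point and is finite. So $\ell$ vanishes outside a countable set. □

**Definition 2.** A run of (1.1) is a *Wolfe run* if all directions are descent directions and all steps satisfy (1.2)–(1.3). A Wolfe run is *admissible* if there is $c>0$ such that, for each $k$, either step $k$ satisfies (1.4) or $d_{k+1}$ satisfies (1.5).

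For a Wolfe run, put

$$D_k=-g_k^Td_k,\quad e_k=\frac{d_k}{\|d_k\|},\quad p_k=-g_k^Te_k,\quad l_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\quad r_k=\frac{\beta_k}{\beta_k^{DY}}.$$

Then $l_k\le\sigma$ and $d_k^Ty_k=(1-l_k)D_k$. The iterates stay in $\mathcal L$, and under Assumptions 1,

$$(1-\sigma)p_k\|s_k\|\le s_k^Ty_k\le L\|s_k\|^2,\qquad f_k-f_{k+1}\ge\delta p_k\|s_k\|\ge\frac{\delta(1-\sigma)}{L}p_k^2. \tag{3.2}$$

Summation gives

$$\sum_kp_k\|s_k\|<\infty,\qquad\sum_kp_k^2<\infty. \tag{3.3}$$

The second relation is the Zoutendijk condition.

The next lemma is essentially due to Dai and Yuan [8, 9]. We include the proof because we need the identities in it.

**Lemma 3.** *Under Assumptions 1, every Wolfe run satisfies*

$$\frac1{p_{k+1}^2}\le\frac{\xi_k^2}{p_k^2}+\frac1{\|g_{k+1}\|^2},\qquad \xi_k=\frac{r_k}{1-l_k(1-r_k)}. \tag{3.4}$$

*If $-(1-\sigma)/(1+\sigma)\le r_k\le1$ for all large $k$, then (1.7) holds.*

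*Proof.* By (1.1),

$$D_{k+1}=\|g_{k+1}\|^2+\beta_kl_kD_k=\|g_{k+1}\|^2\,\frac{1-l_k(1-r_k)}{1-l_k}. \tag{3.5}$$

Hence $\xi_k=\beta_kD_k/D_{k+1}$, and the vectors $v_k=d_k/D_k=e_k/p_k$ satisfy

$$v_{k+1}=-g_{k+1}/D_{k+1}+\xi_kv_k,\qquad g_{k+1}^Tv_{k+1}=-1. \tag{3.6}$$

The component of $v_{k+1}$ along $g_{k+1}$ has norm $1/\|g_{k+1}\|$. Its component orthogonal to $g_{k+1}$ is $\xi_k$ times that of $v_k$. This proves (3.4).

For $r_k$ in the stated interval, $1-l_k(1-r_k)\ge1-\sigma(1-r_k)\ge|r_k|$, so $|\xi_k|\le1$. If (1.7) failed, (3.4) would give $p_k^{-2}=O(k)$, contradicting (3.3). □

We first treat convex functions. Theorems 4 and 5 of [3] give (1.7) for uniformly convex functions, assuming either $\|g_{k+1}\|^2=O(\|s_k\|)$, or $f\in C^2$ and $\hat\theta_k\in(0,1)$. None of these additional hypotheses is needed.

**Theorem 1.** *Suppose that Assumptions 1 hold and $f$ is convex. Consider a Wolfe run with $\beta_k=\beta_k^C$ or $\beta_k=\beta_k^{C+}$.*

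1. *For arbitrary $\theta_k\in[0,1]$, we have $\|g_k\|\to0$.*
2. *If $f$ is uniformly convex, the run is admissible, and $\theta_k$ is given by (2.3), then $x_k$ converges R-linearly to the minimizer.*

*Proof.* 1. Let $(a,b)$ be a cluster point of $(x_k,x_{k+1})$. Then $f(a)=f(b)$, and $\nabla f(a)^T(b-a)=0$ by (3.3). So $b$, like $a$, minimizes the convex function $f(x)-\nabla f(a)^Tx$. Therefore $\nabla f(b)=\nabla f(a)$, and it follows that $y_k\to0$.

If (1.7) failed, then $r_k=\theta_k+(1-\theta_k)\,o(1)$, contradicting Lemma 3. So some cluster point of $x_k$ is a minimizer. Since $f_k$ decreases, all cluster points are minimizers, and $g_k\to0$.

2. Let $m$ be the modulus of uniform convexity. The numerator and denominator of the last fraction in (2.4) are both at least $m\|s_k\|^2$. In particular, $\mu_k\ge m/L$. For either parameter, (2.6) then gives

$$|\beta_k|\,d_k^Ty_k\le|g_{k+1}^Ty_k|+\theta_k|g_{k+1}^Tg_k|=O(\|g_{k+1}\|\|s_k\|).$$

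Thus $|\beta_k|\|d_k\|$ and $\|d_{k+1}\|$ are $O(\|g_{k+1}\|)$. By admissibility and (3.5), either $\|g_{k+1}\|^2\le D_{k+1}+|\beta_k|D_k$ or $c\|g_{k+1}\|^2\le D_{k+1}$. In both cases, $\|g_{k+1}\|=O(p_k+p_{k+1})$.

Let $f^*=\min f$. By (3.2) and the inequality $\|g_{k+1}\|^2\ge2m(f_{k+1}-f^*)$, there is $c'>0$ such that

$$f_k-f_{k+2}\ge c'\|g_{k+1}\|^2\ge2mc'(f_{k+2}-f^*).$$

So $f_k-f^*$ decays geometrically. By uniform convexity, so does the distance to the minimizer. □

We now turn to general functions. The next two results describe how a run can fail when the weights are arbitrary.

**Lemma 4.** *Suppose that Assumptions 1 hold. Consider an admissible run with $0\le\beta_k\le\beta_k^{C+}$, where $\theta_k\in[0,1]$ is arbitrary, and suppose that $\|g_k\|\ge\gamma>0$ for all $k$. Then:*

1. $\sum_k\|s_k\|=\infty$;
2. $\sum_k(1-\theta_k)p_k<\infty$;
3. *there is $K>0$ such that $\|e_{k+1}-e_k\|\le K(p_k+p_{k+1})$ for all large $k$.*

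*Proof.* Call step $k$ short if $\|s_k\|\le\rho:=\gamma/(2L)$. On a short step, $\|y_k\|\le\|g_{k+1}\|/2$, so

$$0\le r_k\le1-\tfrac12(1-\theta_k).$$

By Lemma 3, infinitely many steps are not short. This proves part 1.

On a short step we also have

$$0\le\xi_k\le\frac{r_k}{1-\sigma(1-r_k)}\le1-(1-\sigma)(1-r_k),$$

so $1-\xi_k^2\ge(1-\sigma)(1-\theta_k)/2$. From (3.4) and the inequality $t^{-1/2}\ge(3-t)/2$ for $t>0$,

$$p_{k+1}\ge p_k\left(\xi_k^2+\frac{p_k^2}{\gamma^2}\right)^{-1/2}\ge p_k+\frac{1-\sigma}{4}(1-\theta_k)p_k-\frac{p_k^3}{2\gamma^2}.$$

On any other step, $p_k\le p_{k+1}-p_k+2p_k\|s_k\|/\rho$. Therefore, for every $k$,

$$\frac{1-\sigma}{4}(1-\theta_k)p_k\le p_{k+1}-p_k+\frac{p_k^3}{2\gamma^2}+\frac2\rho\,p_k\|s_k\|.$$

Summing and using (3.3) proves part 2.

For part 3 we adapt estimates from [12] and [7]. With $t=\beta_k\|d_k\|/\|d_{k+1}\|\ge0$, we have

$$|1-t|\le\|e_{k+1}-te_k\|=\|g_{k+1}\|/\|d_{k+1}\|.$$

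Hence $\|e_{k+1}-e_k\|\le2\|g_{k+1}\|/\|d_{k+1}\|$. If $d_{k+1}$ satisfies (1.5), then $\|g_{k+1}\|/\|d_{k+1}\|\le p_{k+1}/(c\gamma)$. Otherwise $|l_k|\le\sigma$, and (3.5) and (1.1) give

$$\|g_{k+1}\|^2\le p_{k+1}\|d_{k+1}\|+p_k\big(\|d_{k+1}\|+\|g_{k+1}\|\big).$$

For large $k$ we have $p_k\le\gamma/2$, and so $\|g_{k+1}\|/\|d_{k+1}\|\le2(p_k+p_{k+1})/\gamma$. □

**Theorem 2.** *Under the hypotheses of Lemma 4, there exist $\kappa>0$, a $C^1$ curve $Y:[0,T]\to\mathbb R^n$ with $\|Y'\|\equiv1$, and a set $A\subset[0,T]$ of positive measure with the following property. For each $t\in A$, there is a subsequence along which*

$$x_k\to Y(t),\quad e_k\to Y'(t),\quad s_k\to0,\quad\theta_k\to1,\quad s_k^Ty_k\ge\kappa\|s_k\|^2. \tag{3.7}$$

*Proof.* Put $t_k=\sum_{i<k}\|s_i\|$, so that $t_k\to\infty$. Define the polygonal path

$$X(t)=x_k+(t-t_k)e_k,\qquad t_k\le t<t_{k+1}.$$

It lies in the convex hull of $\mathcal L$, whose diameter we denote by $R$. Let $T=2R+2$. For $t\in[0,T]$, let $k(m,t)$ be the index $k$ with $t_m+t\in[t_k,t_{k+1})$. Put

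$$L'=\frac{L}{1-\sigma},\qquad \bar p_m=\sup_{k\ge m}p_k,\qquad \epsilon_m=\Big(\sum_{k\ge m}(1-\theta_k)p_k\Big)^{1/2}.$$

Then $p_k\le L'\|s_k\|$, $\bar p_m\to0$ and $\epsilon_m\to0$.

We first construct the curve. For large $m$ and $0\le t\le t'\le T$, Lemma 4 gives

$$\|e_{k(m,t')}-e_{k(m,t)}\|\le2K\sum_{k=k(m,t)}^{k(m,t')}p_k\le2K\big(L'(t'-t)+2\bar p_m\big). \tag{3.8}$$

Choose an infinite set $\mathcal M$ of indices $m$ along which $x_m$ converges and $e_{k(m,t)}$ converges for every rational $t\in[0,T]$. By (3.8), $e_{k(m,t)}$ then converges for every $t\in[0,T]$, and the limit $U(t)$ is a Lipschitz function with $\|U\|\equiv1$. By dominated convergence,

$$X(t_m+t)\to Y(t):=\lim_{m\in\mathcal M}x_m+\int_0^tU(\tau)\,d\tau\qquad(m\in\mathcal M).$$

Next, the path must turn. For all large $m$,

$$\sum_{k=m}^{k(m,T)}p_k>\frac1{4K}. \tag{3.9}$$

Indeed, otherwise (3.8) would give $\|e_{k(m,t)}-e_m\|\le1/2$ on $[0,T]$. Then $e_m^T(X(t_m+T)-x_m)\ge T/2>R$, which is impossible.

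Finally, we identify the steps responsible for (3.9). Let $\kappa_0=1/(8KT)$, and consider the indices $m\le k<k(m,T)$, whose steps have total length at most $T$. Those with $p_k\le\kappa_0\|s_k\|$ contribute at most $1/(8K)$ to the sum. Those with $1-\theta_k>\epsilon_m$ contribute at most $\epsilon_m$. Let $\mathcal B_m$ consist of the remaining indices, and put

$$A_m=\{t\in[0,T]:k(m,t)\in\mathcal B_m\}.$$

The measure of this set is $|A_m|=\sum_{k\in\mathcal B_m}\|s_k\|$. By (3.9),

$$\frac1{4K}<\frac1{8K}+\epsilon_m+L'|A_m|+\bar p_m.$$

Hence the set $A$ of points lying in $A_m$ for infinitely many $m\in\mathcal M$ has measure at least $1/(8KL')$.

If $t\in A_m$ and $k=k(m,t)$, then $k\ge m$ and

$$\|x_k-X(t_m+t)\|\le\|s_k\|\le\bar p_m/\kappa_0,\qquad 1-\theta_k\le\epsilon_m.$$

Also, $s_k^Ty_k\ge(1-\sigma)\kappa_0\|s_k\|^2$ by (3.2). This proves (3.7) with $\kappa=(1-\sigma)\kappa_0$. □

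The next lemma connects these steps with the second-order behavior of $f$.

**Lemma 5.** *Under Assumptions 1, suppose that along a subsequence*

$$x_k\to x\in\mathcal L,\quad e_k\to e,\quad s_k\to0,\quad\mu_k\to0,\quad s_k^Ty_k\ge\kappa\|s_k\|^2,$$

*where $\kappa>0$. Then $(x,e)$ is ambiguous.*

*Proof.* For large $k$ in the subsequence, $[x_k,x_{k+1}]\subset\mathcal N$. The functions

$$\omega_k(\tau)=\frac{e_k^T(\nabla f(x_k+\tau s_k)-g_k)}{\|s_k\|},\qquad0\le\tau\le1,$$

are $L$-Lipschitz and vanish at $0$. Along a further subsequence, they converge uniformly to a function $\omega$. We have $\omega_k(1)=s_k^Ty_k/\|s_k\|^2\in[\kappa,L]$, and by (2.4),

$$2\int_0^1\big(\omega_k(1)-\omega_k(\tau)\big)\,d\tau=\mu_k\,\omega_k(1)\to0.$$

Thus $\omega(0)<\omega(1)=\int_0^1\omega$. By continuity, $\omega(\tau)>\omega(1)$ for some $\tau<1$. So $\omega$ has both a positive and a negative difference quotient.

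By the mean value property, each difference quotient of $\omega_k$ has the form $e_k^TV_ke_k$, with $V_k$ in the convex hull of the generalized Hessians on $[x_k,x_{k+1}]$. By upper semicontinuity and convexity, the distance from $V_k$ to $\partial^2f(x)$ tends to zero. Hence every difference quotient of $\omega$ belongs to $I(x,e)$. □

We can now prove the main theorem. Part (i) is the principal statement. Part (ii) is included so that the theorem contains [3, Theorem 8].

**Theorem 3.** *Suppose that Assumptions 1 hold, and consider an admissible run with $0\le\beta_k\le\beta_k^{C+}$. Then $\liminf_{k\to\infty}\|g_k\|=0$ in each of the following cases.*

*(i) The weights $\theta_k$ are given by (2.3), with arbitrary $\lambda_k\in[0,1]$, and Assumption 2 holds. In particular, it suffices that $f$ be $C^2$ near $\mathcal L$, or that $\nabla f$ be semismooth on $\mathcal L$.*

*(ii) The weights $\theta_k\in[0,1]$ are arbitrary, except that no subsequence has both $s_k\to0$ and $\theta_k\to1$.*

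*Proof.* Otherwise $\|g_k\|\ge\gamma>0$ for all $k$, and Theorem 2 applies. In case (ii), (3.7) is already a contradiction.

In case (i), let $t\in A$ and follow the subsequence in (3.7). Then $Y(t)\in\mathcal L$, $y_k\to0$, and

$$\theta_k\,g_{k+1}^Tg_k\to\|\nabla f(Y(t))\|^2\ge\gamma^2.$$

Since the gradients are bounded, (2.6) gives $|\mu_k|(\gamma^2-o(1))\le o(1)$. Hence $\mu_k\to0$, and $(Y(t),Y'(t))$ is ambiguous by Lemma 5. This holds on the set $A$ of positive measure, contradicting Assumption 2. The last assertion of (i) follows from Lemma 2. □

The theorem allows $\beta_k=0$ at any iteration. It therefore gives a result with no hypothesis on the generated sequence.

**Corollary 1.** *Suppose that Assumptions 1 hold and $\nabla f$ is semismooth on $\mathcal L$. Use $\beta_k^{C+}$ with (2.3) and any strong Wolfe steplengths, and replace $d_{k+1}$ by $-g_{k+1}$ whenever $g_{k+1}^Td_{k+1}\ge0$. Then the method either reaches a stationary point or satisfies (1.7).*

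*Proof.* Strong Wolfe steplengths exist because $f$ is $C^1$ and bounded below. An infinite run is admissible and has $\beta_k\in\{0,\beta_k^{C+}\}$, so Theorem 3(i) applies. □

## 4 A Counterexample

We now show that Assumption 2 cannot be omitted from Theorem 3(i), and that (1.6) cannot be omitted from [3, Theorem 8].

**Theorem 4.** *Let $0<\delta<\sigma<1$. There exist a function $f:\mathbb R^2\to\mathbb R$ with bounded level sets and a globally Lipschitz gradient, and a sequence $\{x_k\}$, with the following properties. For every choice of $\lambda_k\in[0,1]$, the sequence is a run of (1.1) with $\beta_k=\beta_k^{C+}=\beta_k^C$ and $\theta_k$ given by (2.3). All steps satisfy the strong Wolfe conditions, (1.5) holds with $c=1$, and $\|g_k\|=1$ for all $k\ge1$.*

We prescribe the iterates first and fit a function to them afterwards, a strategy used by Powell [17]; see also [15]. The iterates approach a figure eight. They move around each of two circles by short DY steps, and cross between the circles by single HS steps.

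*Proof.* Fix $\nu\in(\delta,\sigma)$. Put $q=1/(2-\nu)<1$ and $\varepsilon_j=\varepsilon_0q^j$ for $j\ge-1$. The constants in $O(\cdot)$ are independent of $\varepsilon_0$ and of the indices, and $\varepsilon_0>0$ is taken sufficiently small. Let

$$\mathbf n(\varphi)=(\cos\varphi,\sin\varphi),\quad\mathbf t(\varphi)=(-\sin\varphi,\cos\varphi),\quad\mathbf c=(\sqrt2,0),\quad J=\operatorname{diag}(-1,1).$$

We will use

$$J\mathbf n(-\varphi)=-\mathbf n(\varphi),\qquad J\mathbf t(-\varphi)=\mathbf t(\varphi),\qquad \mathbf n(\varphi)^T\mathbf t(\varphi')=\sin(\varphi-\varphi'). \tag{4.1}$$

*Step 1: the iterates.* Define

$$a_j=1+\frac{\nu(3\pi/2+2)}{1-q}\,\varepsilon_j,\qquad b_j=a_j-\frac{3\pi}2\nu\varepsilon_j,$$

so that $b_j-a_{j+1}=2\nu\varepsilon_j$. For $j\ge0$, define $\varphi_j=3\pi/4+O(\varepsilon_j)$ by

$$-2\sqrt2\cos\varphi_j=a_j+b_{j-1}. \tag{4.2}$$

With $N_j=\lceil3\pi/(2(1-\nu)\varepsilon_j)\rceil$, put

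$$h_j=\frac{\varphi_j+\varphi_{j+1}}{N_j}=(1-\nu)\varepsilon_j+O(\varepsilon_j^2),\qquad\Delta_j=\frac{a_j-b_j}{N_j}=\nu(1-\nu)\varepsilon_j^2+O(\varepsilon_j^3).$$

For $0\le i\le N_j$, let $\varphi_{j,i}=-\varphi_j+ih_j$ and $\rho_{j,i}=a_j-i\Delta_j$. Consider the line

$$\Lambda_{j,i}=J^j\{x:\mathbf n(\varphi_{j,i})^T(x-\mathbf c)=\rho_{j,i}\},$$

oriented by $J^j\mathbf t(\varphi_{j,i})$. By (4.1) and (4.2), $\Lambda_{j,N_j}=\Lambda_{j+1,0}$ as oriented lines.

For $1\le i\le N_j$, let $x_{j,i}$ be the intersection of $\Lambda_{j,i-1}$ and $\Lambda_{j,i}$. These $N_j$ points form *stage $j$*. Solving the two linear equations gives

$$x_{j,i}=J^j\big(\mathbf c+\rho_{j,i}\mathbf n(\varphi_{j,i})-\tau_{j,i}\mathbf t(\varphi_{j,i})\big), \tag{4.3}$$

where

$$\tau_{j,i}=\rho_{j,i}\tan\frac{h_j}2+\frac{\Delta_j}{\sin h_j}=\frac{1+\nu}2\varepsilon_j+O(\varepsilon_j^2).$$

List the points in lexicographic order as $x_1,x_2,\dots$, and put $e_k=J^j\mathbf t(\varphi_{j,i})$ when $x_k=x_{j,i}$. Also put $e_0=\mathbf t(-\varphi_0)$ and $x_0=x_1-e_0$, and assign $x_0$ to stage $0$. Note that $\|x_0\|=O(\varepsilon_0)$.

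Let $j(k)$ be the stage of $x_k$. Call step $k$ a *crossing* if $j(k+1)>j(k)$, and *ordinary* otherwise. Every $s_k=x_{k+1}-x_k$ is a positive multiple of $e_k$. Indeed, by (4.3), the multiple is

* $2\rho_{j,i}\tan(h_j/2)=(1-\nu)\varepsilon_j+O(\varepsilon_j^2)$ for an ordinary step from $x_{j,i}$;
* $2+O(\varepsilon_j)$ for the crossing from stage $j$.

*Step 2: the gradients.* We claim that there are angles

$$\psi_k=\varepsilon_{j(k)}+O(\varepsilon_{j(k)}^2) \tag{4.4}$$

such that, with $j=j(k+1)$,

$$\begin{aligned}\sin\psi_k&=\tan\psi_{k+1}\cos(\psi_{k+1}-h_j)&&\text{on ordinary steps},\\ \psi_k&=\psi_{k+1}+h_j&&\text{on crossings}.\end{aligned} \tag{4.5}$$

To see this, set $\psi_M=\varepsilon_{j(M)}$ for some $M$, and solve (4.5) backwards. As long as $|\psi_{k+1}-\varepsilon_j|\le\varepsilon_j/2$, the error $\psi_k-\varepsilon_{j(k)}$ changes by $O(\varepsilon_j^3)$ on an ordinary step. It changes by $O(\varepsilon_j^2)$ on a crossing, because $\varepsilon_{j-1}-\varepsilon_j=(1-\nu)\varepsilon_j$.

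Since $N_j=O(1/\varepsilon_j)$, the accumulated error in stage $j$ is $O(\sum_{i\ge j}\varepsilon_i^2)=O(\varepsilon_j^2)$. This is less than $\varepsilon_j/2$, so the induction continues down to $k=0$, uniformly in $M$. A diagonal subsequence as $M\to\infty$ proves the claim.

Define

$$g_0=-(\sin\psi_0)e_0,\qquad g_k=J^j\mathbf n(\varphi_{j,i}-\psi_k)\quad\text{for }x_k=x_{j,i}.$$

Then $\|g_k\|=1$ for $k\ge1$, and

$$p_k=\sin\psi_k,\qquad l_kp_k=-g_{k+1}^Te_k=\sin(\psi_{k+1}-h_{j(k+1)}).$$

So $l_k=\nu+O(\varepsilon_0)$ on ordinary steps, and $l_k=q\nu+O(\varepsilon_0)$ on crossings. In particular $0<l_k<\sigma$, which gives (1.4). Moreover,

$$\|P_kg_{k+1}\|^2=1-l_k^2p_k^2\ge1-p_k^2\ge\|P_kg_k\|^2,$$

and the Cauchy–Schwarz inequality yields

$$g_{k+1}^TP_ky_k\ge0. \tag{4.6}$$

On ordinary steps, $0<g_{k+1}^Tg_k\le1$. For $k\ge1$ this holds because the two unit vectors make a small angle. For $k=0$ the product equals $l_0p_0^2$.

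On the crossing into stage $j$, (4.1) gives

$$J^jg_k=-\mathbf n(-\varphi_j+\psi_k),\quad J^jg_{k+1}=\mathbf n(-\varphi_j+h_j-\psi_{k+1}),\quad J^je_{k+1}=\mathbf t(-\varphi_j+h_j).$$

With (4.5), we obtain

$$g_{k+1}^Tg_k=-\cos2\psi_{k+1}<0,\qquad e_{k+1}^Ty_k=0. \tag{4.7}$$

*Step 3: the function values and the weights.* Assign the value $\rho_{j,1}$ to $x_{j,1}$. Determine the other values, including $f_0$, by requiring on ordinary steps that

$$f_k-f_{k+1}=-g_{k+1}^Ts_k\left(1+\tfrac12s_k^Ty_k\right). \tag{4.8}$$

The right side is at least $l_kp_k\|s_k\|$, and $l_k>\delta$, so (1.2) holds. By (2.4), $\mu_k=-g_{k+1}^Ts_k\in(0,1)$. Then (2.5) and (4.6) give $\hat\theta_k\ge1/(g_{k+1}^Tg_k)\ge1$. Thus $\theta_k=1$ on every ordinary step, whatever the value of $\lambda_k$.

For $k\ge1$, the decrease (4.8) in stage $j$ equals $\Delta_j+O(\varepsilon_j^3)$. Therefore

$$f_k=\rho_{j,i}+O(\varepsilon_j^2)\qquad\text{for }x_k=x_{j,i}. \tag{4.9}$$

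On the crossing from stage $j$, it follows that

$$f_k-f_{k+1}=2\nu\varepsilon_j+O(\varepsilon_j^2)=(\nu+O(\varepsilon_j))\,p_k\|s_k\|.$$

So (1.2) holds again, and

$$\mu_k=\frac{2(\nu-q\nu)}{1-q\nu}+O(\varepsilon_0)=\nu+O(\varepsilon_0)\in(0,1).$$

The numerator in (2.5) is now positive by (4.6), and the denominator is negative by (4.7). Thus $\theta_k=0$ on every crossing, whatever the value of $\lambda_k$. On crossings we also have $g_{k+1}^Ty_k>0$. Hence $\beta_k^C=\beta_k^{C+}>0$ on all steps.

*Step 4: the directions.* We show by induction that $d_k$ is a positive multiple of $e_k$. This is true for $k=0$. If it holds for $k$, then (3.5) gives $D_{k+1}\ge\|g_{k+1}\|^2$, because $\beta_k$ and $l_k$ are positive. This is (1.5) with $c=1$.

On a crossing, $\beta_k=\beta_k^{HS}$, so $d_{k+1}^Ty_k=0$. By (4.7), $d_{k+1}$ is parallel to $e_{k+1}$. Both are descent directions, so the multiple is positive.

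On an ordinary step, $\xi_k=1$. Write $x_{k+1}=x_{j,i}$ and $\mathbf t=J^j\mathbf t(\varphi_{j,i}-\psi_{k+1})$, a unit vector orthogonal to $g_{k+1}$. By (3.6) and (4.5),

$$g_{k+1}^Tv_{k+1}=-1,\qquad \mathbf t^Tv_{k+1}=\mathbf t^Tv_k=\frac{\cos(\psi_{k+1}-h_j)}{\sin\psi_k}=\cot\psi_{k+1}.$$

The vector $e_{k+1}/\sin\psi_{k+1}$ has the same two components, so it equals $v_{k+1}$. This completes the induction.

*Step 5: the function.* The two annuli $0.9\le\|x\mp\mathbf c\|\le1.1$ are disjoint and do not contain $x_0$. Using a partition of unity, choose $F\in C^\infty(\mathbb R^2)$ such that

* $F(x)=\|x\mp\mathbf c\|$ on the respective annuli;
* $F(x_0)=f_0$ and $\nabla F(x_0)=g_0$;
* $F(x)=\|x\|^2$ outside a large disc.

By (4.3), (4.4) and (4.9), for $x_k=x_{j,i}$ we have

$$f_k-F(x_k)=O(\varepsilon_j^2),\qquad g_k-\nabla F(x_k)=O(\varepsilon_j). \tag{4.10}$$

The points are separated on the same scale. By (4.3), the vector $J^jx_{j,i}-\mathbf c$ has norm $\rho_{j,i}+O(\varepsilon_j^2)$ and polar angle $\varphi_{j,i}-(1+\nu)\varepsilon_j/2+O(\varepsilon_j^2)$. Within stage $j$, the angles of two distinct points thus differ by an amount between $h_j/2$ and $7\pi/4$. A point of a later stage either lies in the other annulus or is closer to the center by at least $\nu\varepsilon_j$.

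Consequently, there is $\zeta>0$ such that the discs with centers $x_k$ and radii $\zeta\varepsilon_{j(k)}$, $k\ge1$, are pairwise disjoint and do not contain $x_0$. Let $\chi$ be a $C^\infty$ function supported in the unit disc and equal to $1$ near the origin. Define

$$f(x)=F(x)+\sum_{k\ge1}\chi\!\left(\frac{x-x_k}{\zeta\varepsilon_{j(k)}}\right)\Big(f_k-F(x_k)+(g_k-\nabla F(x_k))^T(x-x_k)\Big).$$

By (4.10), a term from stage $j$ is $O(\varepsilon_j^2)$, its gradient is $O(\varepsilon_j)$, and its Hessian is $O(1)$. The supports are disjoint. Hence the series converges uniformly together with its gradient, and its partial sums have uniformly bounded Hessians. So $\nabla f$ is globally Lipschitz.

Finally, $f(x)=\|x\|^2$ for large $\|x\|$, while $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for every $k$. □

## 5 Conclusions

For functions with a bounded level set and a Lipschitz, semismooth gradient, the nonnegative hybrid method of [3] satisfies $\liminf\|g_k\|=0$ without any hypothesis on its computed weights. It suffices to have strong Wolfe steps with descent, or Wolfe steps with sufficient descent. For gradients that are merely Lipschitz, the same statement is false in two variables, for all Wolfe constants and all choices of the secant parameter.

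The counterexample uses specially chosen Wolfe steplengths. A restart based on a fixed angle tolerance, as in the MATLAB experiments of [3], would eventually interrupt it. We have not shown that Assumption 2 is necessary for an individual function, and we have obtained a rate only for uniformly convex functions. A quantitative form of Theorem 3(i) for functions with a Hölder continuous Hessian is a natural subject for future work.
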